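# Nearly Sharp Coverage Bounds for Teams of Dubins Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rare targets appear uniformly in a convex planar region of area $A$ and diameter $D$. They are served by $m$ unit-speed vehicles with minimum turning radius $\rho$, which may leave the region. The optimal expected wait is known to have order $m^{-1/3}$, but the known leading constants differ by at least 14%, and their ratio is unbounded over regions. We improve both bounds. If $m\to\infty$ and then $\rho/D\to0$, the optimal wait lies between $1.0838$ and $1.105$ times $(\rho A/m)^{1/3}$, a gap of less than 2%. In particular, the classical reachable-area bound cannot be attained. For every fixed region and turning radius, we determine the leading term within a factor $1.19$ through a variational problem over closed paths. The same problem gives the exact leading term for vehicles flying closed paths with independent random phases. We also determine the optimal wait up to absolute constants for all values of the parameters.

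## I. INTRODUCTION

A fixed-wing aircraft cannot stand still while it waits for a task. A team of such aircraft must therefore fly a loitering pattern from which some member can quickly reach any new target. Enright, Savla and Frazzoli [1] posed this problem for Dubins vehicles; see also [2] and the survey [3]. Let the region have area $A$, and let its thinnest bounding rectangle have sides $H\le \ell_Q$. Their main result is that, as $m\to\infty$,

$$\tfrac34(3\rho A)^{1/3}-o(1)\le m^{1/3}\mathcal W_{\rm opt}\le1.24\big(\rho \ell_QH+10.4\rho^2H\big)^{1/3}+o(1).\tag{1}$$

Here $\frac34 3^{1/3}=1.0816\ldots$. To our knowledge, these are the best bounds available. Their ratio always exceeds $1.14$, exceeds $1.44$ for triangles, and diverges when $\rho$ is large compared with the region.

Related work treats worst-case travel time [4] and other vehicle models [5]. Small-time reachable sets also govern routing costs for general dynamics [6], [7]. For stationary facilities, the leading term is given by Zador's quantization theorem [8], [9], recently extended to Carnot groups [10]. These theorems do not cover facilities that must keep moving.

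This paper makes three contributions. They involve the constants

$$c_-=\tfrac34\Big(\tfrac{1500}{497}\Big)^{1/3}=1.0838\ldots,\qquad c_+=\tfrac{230}{51\cdot68^{1/3}}=1.1048\ldots,\qquad c_u=3^{1/3}\Gamma(\tfrac43)=1.287\ldots,$$

and an *effective area* $A_\rho\ge\max\{A,\rho H\}$, defined in Section II.

1) We prove that, for every convex region and every $\rho$,
$$\liminf_{m\to\infty} m^{1/3}\mathcal W_{\rm opt}\ge c_-(\rho A_\rho)^{1/3}.$$
The lower bound of [1] treats the vehicles as if they could stop. Ours exploits their motion, which limits how abruptly one vehicle can take over territory from another.

2) We give two policies, which together show that
$$\limsup_{m\to\infty} m^{1/3}\mathcal W_{\rm opt}\le\min\Big\{c_+\big(\rho A+\tfrac{7\pi}3\rho^2H\big)^{1/3},\ c_u(\rho A_\rho)^{1/3}\Big\}.$$
The ratio of our bounds is below $1.19$ in all cases. It is below $1.02$ when $\rho$ is sufficiently small relative to the diameter.

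3) We show that $c_u(\rho A_\rho/m)^{1/3}$ is the exact asymptotic optimum for teams flying closed paths with independent random phases. We also find $\mathcal W_{\rm opt}$ up to absolute constants for every $m$.

We do not determine the exact leading constant of $\mathcal W_{\rm opt}$, nor prove that $m^{1/3}\mathcal W_{\rm opt}$ converges.

Several ingredients are borrowed. The first policy refines Strip Loitering [1], much as a honeycomb refines a square grid. The second adapts Zador's random quantizers, and the passage from local to global bounds follows the pattern of quantization theory [9]. The bookkeeping of successive passes in Section IV was suggested by age-of-information analysis [11].

Sections II and III give the model and the geometric preliminaries. Section IV proves the lower bound, and Section V analyzes the policies. Section VI discusses the transition from low to high density, and Section VII concludes.

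## II. NOTATION AND PROBLEM FORMULATION

Let $Q\subset\mathbb R^2$ be compact and convex, with area $A>0$, diameter $D$ and minimal width $H$. The bounding rectangle parallel to a diameter has sides $D$ and $H'$, where

$$H\le H'\le 2A/D.\tag{2}$$

We write $|\cdot|$ for area, or for length on a line.

A *Dubins curve* is a unit-speed curve $\gamma$ whose heading satisfies $\dot\theta=\omega$ with $|\omega|\le1/\rho$. Its left unit normal is $\nu$. Let $L(g,q)$ be the least time needed to reach the point $q$ from the configuration $g$, with free final heading.

A *policy* $\pi$ consists of $m$ Dubins trajectories $g_1(\tau),\dots,g_m(\tau)$, with freely chosen initial configurations and not confined to $Q$. As in [1], targets are so rare that the cost is evaluated on these loitering trajectories:

$$w(\tau,q)=\min_jL(g_j(\tau),q),\qquad \mathcal W_\pi=\limsup_{\Theta\to\infty}\frac1{\Theta A}\int_0^\Theta\!\!\int_Qw\,dq\,d\tau,\qquad\mathcal W_{\rm opt}=\inf_\pi\mathcal W_\pi .$$

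In an *uncoordinated* policy, each vehicle is assigned a closed Dubins curve and starts at an independent, uniformly random point of it. Let $\mathcal W_{\rm unc}$ be the infimum of the expected cost of such policies. By Birkhoff's theorem, this expected cost equals the expected wait at any fixed time. Clearly $\mathcal W_{\rm opt}\le\mathcal W_{\rm unc}$.

For a closed Dubins curve $\gamma$, let $\mu_\gamma$ be normalized arclength. Let $\mathcal F$ consist of the finite convex combinations of densities $\mu_\gamma*\chi$, where $\gamma$ is any closed Dubins curve and $\chi$ is any continuous, compactly supported probability density. The *effective area* is

$$A_\rho=\inf_{f\in\mathcal F}\Big(\frac1A\int_Qf^{-1/3}\Big)^3 .\tag{3}$$

**In all proofs we rescale so that $\rho=1$.**

## III. PATHS AND REACHABLE SETS FOR THE DUBINS VEHICLE

Write $\mathcal R_t(g)=\{q:L(g,q)\le t\}$. We use the formula [1, Eq. (3)]

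$$|\mathcal R_t(g)|=t^3/3\qquad(0\le t\le\pi/2,\ \rho=1).\tag{4}$$

Two Dubins curves leaving the same configuration have headings within $2t$ of each other at time $t$. Hence their positions are within $t^2$.

**Lemma 3.1:** Let $\rho=1$.

(a) If $q$ is $x\le\frac12$ ahead of $g$ and at lateral distance $y\le x^2/2$, then $L(g,q)\le\arcsin x$.

(b) Two configurations at distance $r$ are joined by a Dubins curve of any prescribed length at least $r+2+6\pi$.

(c) A closed Dubins curve spends at most a fraction $d/2$ of its time in a set of diameter $d$.

*Proof:* (a) The circular arc tangent to $g$ and ending at $q$ has curvature $2y/(x^2+y^2)\le1$ and length at most $\arcsin x$.

(b) The left-straight-left path has length at most $r+2+4\pi$. Append a racetrack loop, which can have any length at least $2\pi$.

(c) We may assume $d<2$. Projection on the tangent at time $\tau+t/2$ gives $\|\gamma(\tau+t)-\gamma(\tau)\|\ge2\sin(t/2)$ for $t\le2\pi$. Put $a=2\arcsin(d/2)$. In a time window of length $2\pi-a$ that begins in the set, the curve spends time at most $a$ in the set. Covering all visits greedily by disjoint such windows bounds the fraction by $a/(2\pi-a)\le a/\pi\le d/2$. ∎

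By (c), every $f\in\mathcal F$ has $\int_Qf\le\min\{1,D/(2\rho)\}$. Jensen's inequality and (2) then give

$$A_\rho\ge\max\{A,\rho H\}.\tag{5}$$

**Lemma 3.2:** For every policy $\pi$ and all $K,\eta>0$, there is a periodic policy for which the average of $\min\{w,K\}$ over time and $Q$ is at most $\mathcal W_\pi+\eta$.

*Proof:* Cut each trajectory at the last time in $[0,\Theta]$ at which it is within distance $K$ of $Q$, or at time $0$ if there is none. The discarded parts do not affect $\min\{w,K\}$ on $[0,\Theta]\times Q$. The cut points lie in a bounded set independent of $\Theta$. By Lemma 3.1(b), all vehicles can return to their initial configurations at exactly time $\Theta+C$, with $C$ independent of $\Theta$. Repeat this motion periodically and take $\Theta$ large. ∎

## IV. LOWER BOUNDS

Attaining the lower bound in (1) would require each vehicle to serve its whole reachable set up to some time $T$, and nothing beyond it. We show that so abrupt a cutoff is impossible. At small scales, reachable sets look like widening strips, so we begin by bounding the growth of a union of strips. Their directions are arbitrary.

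**Lemma 4.1:** For every $\eta>0$ there is $C_\eta$ with the following property. Let $E$ be a compact convex subset of a strip of width $b$, and let $\lambda$ be the length of its projection on the axis of that strip. Let $P_j\subset P_j'$ be finitely many pairs of closed strips, with positive widths satisfying $b_j'-b_j\le\min\{\kappa b_j,e\}$. Put $U=\bigcup P_j$ and $X=(E\cap\bigcup P_j')\setminus U$. Then

$$|X|\le(1+\eta)\big(2\kappa|E\cap U|+2e\lambda\big)+C_\eta eb .$$

*Proof:* Assign each $q\in X$ to the first $j$ with $q\in P_j'$. Measure angles from the axis of the strip containing $E$, and let $\varphi_j\in(-\pi/2,\pi/2]$ be the direction of $P_j$.

Fix an integer $N\ge2$ and consider the angles $\psi=N^{-2},N^{-4},\dots,N^{-2N}$. Call $j$ *good* for $\psi$ if
$$|\sin(\psi-\varphi_j)|\ge(1-1/N)\sin\psi .$$
If $j$ is not good, then $\varphi_j\in(\psi/N,2\psi)$. These $N$ intervals are disjoint. Hence, for some $\psi$, the set $X'$ of points assigned to good indices has area at least $(1-1/N)|X|$.

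Take a line $\Lambda$ of direction $\psi$, and put $J=\Lambda\cap E$ and $e'=e/((1-1/N)\sin\psi)$. A point $q\in X'\cap\Lambda$ assigned to $j$ is within distance $\min\{\kappa|I|,e'\}$ of the interval $I=P_j\cap\Lambda$. Suppose that $I$ lies to the left of $q$. There are two cases.

- If $I\subset J$, then $I$ lies in a component $Y$ of $U\cap J$, and $q$ is at most $\kappa|Y|$ to the right of $Y$.
- Otherwise, add to $U\cap J$ the closed half-line to the left of $J$. Then $I$ lies in the unbounded component of this union, and $q$ is at most $e'$ to the right of that component.

Counting both sides gives $|X'\cap\Lambda|\le2\kappa|U\cap J|+2e'$. The lines of direction $\psi$ that meet $E$ fill a band of width at most $\lambda\sin\psi+b$. Integrate over these lines, and choose $N$ with $(1-1/N)^{-2}\le1+\eta$. ∎

For a periodic policy, let $\bar w(q)$ be the time average of $\min\{w(\tau,q),1\}$, and let $n(B)$ be the time-averaged number of vehicles in a set $B$. For an uncoordinated policy, define both quantities as expectations. Set
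$$G=\frac1{12}-\frac1{2000}=\frac{497}{6000}.$$
Formula (4) alone would give the next result with $1/12$ in place of $G$.

**Proposition 4.2:** Let $\rho=1$ and fix $r>0$. As $T\to0$, uniformly over $m$, periodic policies and discs $B$ of radius $r$,

$$\int_B\bar w\ge(1-o(1))\,|B|\,T-(G+o(1))\,n(B)\,T^4 .$$

*Proof:* Let $\Theta$ be the period, and extend the trajectories to all real times. Put
$$n=n(B),\qquad R=T^{3/2},\qquad k=1+T^{1/8},\qquad\Delta=T^{9/8}.$$

*Step 1: a strip model.* Fix a point $z$, and let $\Omega$ be the closed disc of radius $R$ about it. A *pass* $i$ is a vehicle together with a time $\beta_i$ such that
$$z=\gamma(\beta_i)+y_i\nu(\beta_i),\qquad |y_i|\le6R,$$
where $\gamma$ is that vehicle's path. The function $F(\beta)=(z-\gamma(\beta))\cdot\dot\gamma(\beta)$ has $F'\le-\frac12$ almost everywhere on $\{\|z-\gamma\|\le\frac12\}$. Thus there are finitely many passes per period. Order the passes by time, breaking ties by vehicle index, and denote this order by $\prec$.

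For $s\ge0$, let $S_i(s)$ be the strip of points $q$ with

$$-\int_0^sx\big(k+\omega(\beta_i-x)\big)dx\le(q-\gamma(\beta_i))\cdot\nu(\beta_i)\le\int_0^sx\big(k-\omega(\beta_i-x)\big)dx .$$

For $s<0$, put $S_i(s)=\emptyset$. These strips increase with $s$ and have width $ks^2$. For $q\in\Omega$, define the model wait $\tilde w(\tau,q)=\beta_i-\tau$, where $i$ is the first pass with $q\in S_i(\beta_i-\tau)$. If there is none, put $\tilde w=\infty$. We claim that, for small $T$,

$$w(\tau,q)=t\le2T\quad\Longrightarrow\quad\tilde w(\tau-4R-\Delta,q)\le t+8R+\Delta.\tag{6}$$

Let $\gamma$ be the loitering path of a fastest vehicle. Let $\xi$ follow $\gamma$ until time $\tau$, reach $q$ at time $\tau+t$, and then go straight. We have $\|z-\gamma(\tau+t)\|\le R+t^2\le2R$. So $F$ vanishes within $4R$ of $\tau+t$, and this zero is a pass $i$.

Put $s=\beta_i-\tau+4R\in[t,t+8R]$. On $[\tau-4R,\tau+t+4R]$, the headings of $\gamma$ and $\xi$ are within $O(T)$ of $\theta(\beta_i)$. Hence $(q-\xi(\beta_i))\cdot\nu(\beta_i)=O(RT)$. If $\omega_\xi$ is the control of $\xi$, then also

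$$(\xi(\beta_i)-\gamma(\beta_i))\cdot\nu(\beta_i)=\int_0^sx\,(\omega_\xi-\omega)(\beta_i-x)\,dx+O(T^4).$$

Thus $q$ is within $O(T^{5/2})$ of $S_i(s)$. Between $s$ and $s+\Delta$, each side of the strip advances by at least $(k-1)\Delta^2/2=T^{19/8}/2$. Therefore $q\in S_i(s+\Delta)$, which proves (6).

*Step 2: averaging.* Put
$$E_i(t)=\Omega\cap S_i(t),\qquad C_i(t)=E_i(t)\setminus\bigcup_{j\prec i}S_j(t-\beta_i+\beta_j).$$
The set $C_i(t)$ consists of the targets appearing at time $\beta_i-t$ that the model assigns to pass $i$.

Let $B^-$ be the disc concentric with $B$ of radius $r-6R$. For quantities $x_i$ attached to passes, write
$$\langle x_i\rangle=\frac1{\Theta\pi R^2}\int_{B^-}\sum_{i:\,0\le\beta_i<\Theta}x_i\,dz .$$
Let $v(t)=\langle|C_i(t)|\rangle$ and $a(t)=\langle|E_i(t)|\rangle$. When the time, $z\in B^-$ and $q\in\Omega$ are uniform, $\tilde w$ has density $v/|B^-|$ on $[0,\infty)$. Since $\Omega\subset B$, (6) gives

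$$\int_B\bar w\ge(1-o(1))|B|T-\int_0^{2T}(T-t)v(t)\,dt.\tag{7}$$

To bound such averages, change variables from $z$ to $(\beta_i,y_i)$ by the area formula. The Jacobian is $|1-\omega y_i|\le1+6R$, and $z\in B^-$ forces $\gamma(\beta_i)\in B$.

Varying $y_i$ slides $\Omega$ across a fixed strip. So $\int|E_i(t)|\,dy_i\le\pi R^2kt^2$. Likewise, the length $\lambda_i(t)$ of the projection of $E_i(t)$ on the strip's axis satisfies $\int\lambda_i(t)\,dy_i\le\pi R^2+2Rkt^2$. Uniformly for $t\le2T$, we obtain

$$v(t)\le a(t)\le(1+o(1))nt^2,\qquad\langle\lambda_i(t)\rangle\le(1+o(1))n,\qquad\langle T^2\rangle=O(nT^{1/2}).\tag{8}$$

*Step 3: $v$ cannot drop abruptly.* For $0<u\le1/20$, put
$$t_0=(1-1.6u)T,\qquad t_1=(1+u)T,\qquad\delta=t_1-t_0=2.6uT.$$
For each pass $j$, define $\ell_j(q)=\min\{s:q\in S_j(s)\}$ and $\alpha_j(q)=\beta_j-\ell_j(q)$.

Let $q\in C_i(t_0)\setminus C_i(t_1)$. Choose $j\prec i$ maximizing $\alpha_j(q)$, taking the last such pass in case of ties. Then
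$$\beta_i-t_1\le\alpha_j(q)<\beta_i-t_0\le\alpha_i(q).$$
In particular, $i$ is the first pass after $j$ with a larger value of $\alpha$. For fixed $q$, the map $i\mapsto j$ is therefore injective, and it commutes with shifts by the period. Consequently, the points with $\ell_j(q)\le4\delta$ contribute at most $a(4\delta)$ to $\langle|C_i(t_0)\setminus C_i(t_1)|\rangle$.

For every other point, $d=\beta_i-\beta_j$ satisfies $4\delta<\ell_j(q)\le t_1-d$. Apply Lemma 4.1 to $E=E_i(t_0)$ and the strips
$$P_j=S_j(t_0-d),\qquad P_j'=S_j(t_1-d),$$
taken over all $j\prec i$ with $t_1-d>4\delta$. Their width ratios are at most $(4/3)^2$. We may therefore take $\kappa=7/9$ and $e=k(t_1^2-t_0^2)$. The points in question lie in $X$, and $E\cap U\subset E_i(t_0)\setminus C_i(t_0)$.

Average, use (8), and let $\eta\to0$ sufficiently slowly with $T$. Since $14/9<1.56$,
$$v(t_0)-v(t_1)\le a(4\delta)+1.56\big(a(t_0)-v(t_0)\big)+2n(t_1^2-t_0^2)+o(nT^2).$$
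Using (8) again, we get, uniformly in $u$,

$$\begin{aligned}2.56\big(nt_0^2-v(t_0)\big)+v(t_1)&\ge n\big(3t_0^2-2t_1^2-16\delta^2\big)-o(nT^2)\\&=nT^2\big(1-13.6u-102.48u^2-o(1)\big).\end{aligned}\tag{9}$$

*Step 4: integration.* Multiply (9) by $T^2u$ and integrate over $u\in(0,1/20]$. We have
$$\int_0^{1/20}u(1-13.6u-102.48u^2)\,du=0.000523\ldots>\frac1{2000}.$$
So, for small $T$,
$$\int_{0.92T}^T(T-t)(nt^2-v(t))\,dt+\int_T^{1.05T}(t-T)v(t)\,dt\ge\frac{nT^4}{2000}.$$
Use (8) on $[0,0.92T]$ and $v\ge0$ on $[1.05T,2T]$. Since $\int_0^T(T-t)t^2dt=T^4/12$, it follows that
$$\int_0^{2T}(T-t)v(t)\,dt\le(G+o(1))nT^4 .$$
Substitution in (7) completes the proof. ∎

The next lemma turns local bounds into global ones.

**Lemma 4.3:** Let $\rho=1$, and take one periodic or uncoordinated policy for each $m$. Suppose that for all $r,\sigma>0$, uniformly over discs $B\subset Q$ of radius $r$,

$$\frac1{|B|}\int_B\bar w\ge(c-o(1))M^{-1/3},\qquad M=\frac{n(B)}{|B|}+\sigma m.\tag{10}$$

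Then $\liminf_m m^{1/3}A^{-1}\int_Q\bar w\ge cA_\rho^{1/3}$.

*Proof:* Place the origin in the interior of $Q$ and fix $0<\zeta<1$. Choose $r$ so that the disc $B_x$ of radius $r$ about any $x\in\zeta Q$ lies in $Q$.

Fix $h\in\mathcal F$ positive on $Q$, and put $C=1/\min_Qh$. The normalized indicator of a disc is at most $1+\sigma$ times some continuous, compactly supported probability density. Hence, for each $m$, there is $f\in\mathcal F$ with
$$n(B_x)/|B_x|+\sigma m\le(1+\sigma+C\sigma)\,mf(x)\qquad(x\in Q).$$
Integrating (10) over $x\in\zeta Q$ gives
$$m^{1/3}\int_Q\bar w\ge(c-o(1))(1+\sigma+C\sigma)^{-1/3}\int_{\zeta Q}f^{-1/3}.$$
Enlarging a curve reduces its curvature, so $x\mapsto\zeta^2f(\zeta x)$ belongs to $\mathcal F$. The last integral is therefore at least $\zeta^{8/3}AA_\rho^{1/3}$. Let $m\to\infty$, then $\sigma\to0$, then $\zeta\to1$. ∎

**Theorem 4.4:** For every $Q$ and $\rho$,
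$$\liminf_{m\to\infty}m^{1/3}\mathcal W_{\rm opt}\ge c_-(\rho A_\rho)^{1/3}.$$

*Proof:* By Lemma 3.2 with $K=1$, it suffices to bound $A^{-1}\int_Q\bar w$ for periodic policies. Apply Proposition 4.2 with $T=(4GM)^{-1/3}$, which tends to zero uniformly because $M\ge\sigma m$. This gives (10) with $c=\frac34(4G)^{-1/3}=c_-$. Now apply Lemma 4.3. ∎

**Remark 4.5:** By (5), Theorem 4.4 is strictly stronger than the lower bound in (1) for every $Q$ and $\rho$. The improvement factor is unbounded as $\rho/D\to\infty$.

## V. ALGORITHMS AND UPPER BOUNDS

Strip Loitering serves each target from the nearest lane. Our first policy synchronizes neighboring lanes, so that a target can use either one. Our second policy handles regions for which turning outside $Q$ is a substantial cost.

### The Staggered Strips (SS) Policy

Take $\rho=1$, orient $Q$ so that its height is $H$, and fix a small $\varepsilon>0$.

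Cover $Q$ by horizontal strips of width $17\varepsilon^2$, and call their midlines *lanes*. Group the strips into *bands* of $\lceil1/\varepsilon\rceil$ consecutive strips. Each band has height $h=O(\varepsilon)$. Group the bands into consecutive pairs. In each pair, traffic moves east in the lower band and west in the upper band. The lanes of a pair span the horizontal projection of the part of $Q$ in that pair, with a margin of $10\varepsilon$ at each end.

Join each eastbound lane to the lane at height $h$ above it by two U-turns, forming a closed circuit. Each U-turn consists of unit-radius arcs turning right by $\phi$, left by $\pi+2\phi$, and right by $\phi$, where $\cos\phi=(2+h)/4$. Its lateral displacement is $h$ and its length is $\pi+4\phi\le7\pi/3$.

Place vehicles at spacing $4\varepsilon$ on each circuit, so that at time zero those on the $l$-th lane have abscissas congruent to $2\varepsilon l$ modulo $4\varepsilon$. This can be arranged as follows. First fix the phase on the eastbound lane. Moving the eastern U-turn outward by less than $2\varepsilon$ then sets the westbound phase. Moving the western U-turn outward by less than $2\varepsilon$ makes the circuit length a multiple of $4\varepsilon$.

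Adjacent lanes of a band are thus offset by $2\varepsilon$ at all times. Surplus vehicles circle anywhere.

**Theorem 5.1:** For every fixed $Q$ and $\rho$, a suitable choice of $\varepsilon$ gives
$$\mathcal W_{\rm SS}\le c_+\Big(\frac{\rho A+\frac{7\pi}3\rho^2H}{m}\Big)^{1/3}+O(m^{-2/3}).$$

*Proof:* The rectangles swept by the lanes lie within $O(\varepsilon)$ of $Q$, so the total lane length is at most $(A+O(\varepsilon))/(17\varepsilon^2)$. There are at most $(H+O(\varepsilon))/(17\varepsilon^2)$ lanes, with one U-turn per lane. Put $A'=A+7\pi H/3$. The policy uses at most $(A'+O(\varepsilon))/(68\varepsilon^3)$ vehicles, so we may take
$$\varepsilon=(A'/(68m))^{1/3}+O(m^{-2/3}).$$

Consider a target between two lanes of the same band, at distance $y\varepsilon^2$ from the nearer one, where $0\le y\le17/2$. Put $a=\sqrt{2y}$ and $b=\sqrt{34-2y}$.

On the nearer lane, take the closest vehicle that is at least $a\varepsilon$ behind the target. It is $x\varepsilon$ behind, with $x$ uniform on $[a,a+4)$ over time. By Lemma 3.1(a), it arrives within time $x\varepsilon+O(\varepsilon^3)$.

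The other lane has a vehicle $(x-2)\varepsilon$ behind the target. If $x-2\ge b$, this vehicle arrives within time $(x-2)\varepsilon+O(\varepsilon^3)$. That event has probability $(a+2-b)_+/4$, which is positive exactly when $y>9/2$.

Up to $O(\varepsilon^3)$, the wait averaged over time and $y$ is therefore at most $\varepsilon$ times

$$\begin{aligned}&\frac2{17}\Big[\int_0^{17/2}(a+2)\,dy-\frac12\int_{9/2}^{17/2}(a+2-b)\,dy\Big]\\&\qquad=\frac2{17}\Big[\frac{17^{3/2}}3+17-\frac12\Big(\frac{2\cdot17^{3/2}-152}3+8\Big)\Big]=\frac{230}{51}.\end{aligned}$$

Targets between lanes of different bands, or within $17\varepsilon^2$ of $\partial Q$, occupy area $O(\varepsilon)$. The nearest lane serves them in time $O(\varepsilon)$. Thus $\mathcal W_{\rm SS}\le\frac{230}{51}\varepsilon+O(\varepsilon^2)$. ∎

**Corollary 5.2:** For every $Q$ and $\rho$, all limit points of $\mathcal W_{\rm opt}/(\rho A/m)^{1/3}$ as $m\to\infty$ lie in
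$$\big[\,c_-,\ c_+(1+15\rho/D)^{1/3}\,\big].$$
Moreover, $\max\{A,\rho H\}\le A_\rho\le1.06\,(A+\frac{7\pi}3\rho H)$.

*Proof:* Combine Theorems 4.4 and 5.1 with (2) and (5), using $14\pi/3<15$ and $(c_+/c_-)^3<1.06$. ∎

**Remark 5.3:** Since $c_+/c_-<1.0195$, the SS policy is asymptotically within 2% of optimal whenever $\rho/D$ is below an absolute constant, whatever the shape of $Q$.

### The Independent Loitering (IL) Policy

Fix $f=\sum_la_l\,\mu_{\gamma_l}*\chi_l\in\mathcal F$, positive on $Q$. Each vehicle independently picks an index $l$ with probability $a_l$, translates $\gamma_l$ by a vector drawn from $\chi_l$, and flies the resulting curve from a uniformly random starting point.

**Theorem 5.4:** The expected cost of the IL policy satisfies
$$\lim_{m\to\infty}m^{1/3}\mathcal W_{\rm IL}=c_u\rho^{1/3}\frac1A\int_Qf^{-1/3}.$$
Consequently, $\limsup_m m^{1/3}\mathcal W_{\rm opt}\le\limsup_m m^{1/3}\mathcal W_{\rm unc}\le c_u(\rho A_\rho)^{1/3}$.

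*Proof:* Let $p(q,t)$ be the probability that a given vehicle can reach $q$ within time $t$. Condition on $l$ and on its position $x$ on the untranslated curve. By (4), the successful translations form a set of area $t^3/3$ within distance $t$ of $q-x$. Uniform continuity of the $\chi_l$ gives
$$p(q,t)=(f(q)+o(1))\,t^3/3\qquad(t\to0),$$
uniformly on $Q$. Hence
$$\Pr\big(m^{1/3}w>s\big)=\big(1-p(q,sm^{-1/3})\big)^m\longrightarrow e^{-f(q)s^3/3}.$$

The wait is bounded by a constant $K$ independent of $m$. Since $f$ is positive on $Q$ and $p$ is nondecreasing in $t$, there is $c>0$ with $p(q,t)\ge ct^3$ for all $t\le K$. The probabilities above are thus dominated by $e^{-cs^3}$. Integrating in $s$ and $q$ proves the limit.

Some realization of the curves does at least as well as the mean, so $\mathcal W_{\rm unc}\le\mathcal W_{\rm IL}$. Finally, restricting (3) to densities positive on $Q$ does not change the infimum, since one can mix in an arbitrarily small positive component. ∎

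**Remark 5.5:** Since $c_u/c_-<1.19$, Theorems 4.4 and 5.4 determine the leading term of $\mathcal W_{\rm opt}$ within 19% for every $Q$ and $\rho$.

## VI. THE PHASE TRANSITION

At low density, circling about fixed stations is nearly optimal [1, Theorem 5.3], and this needs no synchronization. Theorem 5.4 shows that the rate $m^{-1/3}$ needs no synchronization either, provided each target goes to the fastest vehicle. We now measure how much coordinated motion gains at high density.

**Theorem 6.1:** For every $Q$ and $\rho$,
$$\lim_{m\to\infty}m^{1/3}\mathcal W_{\rm unc}=c_u(\rho A_\rho)^{1/3}.$$
Hence all limit points of $\mathcal W_{\rm unc}/\mathcal W_{\rm opt}$ lie between $1.165\,(1+15\rho/D)^{-1/3}$ and $1.19$.

*Proof:* By Theorem 5.4 and Lemma 4.3, it suffices to verify (10) with $c=c_u$ for uncoordinated policies. Let $t\le m^{-1/4}$, and let $p_j(q,t)$ be the probability that vehicle $j$ can reach $q$ within time $t$. Lemma 3.1(c) gives $p_j\le t$. By independence,
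$$\Pr(w>t)=\prod_j(1-p_j)\ge\exp\Big(-\frac{\sum_jp_j}{1-t}\Big).$$

Shrink the radius of $B$ by $m^{-1/4}$ to obtain $B^-$. By (4), $\int_{B^-}\sum_jp_j\le n(B)t^3/3$. By Jensen's inequality, the average of $\Pr(w>t)$ over $B^-$ is at least $\exp(-(1+o(1))Mt^3/3)$. Integrate over $t\le m^{-1/4}$. Since $M^{1/3}m^{-1/4}\to\infty$, this gives (10).

The last assertion follows from (5), Theorem 4.4, Corollary 5.2 and $c_u/c_+>1.165$. ∎

Our final result is not asymptotic. It covers the whole transition, including thin regions and regions much smaller than the turning radius. Its upper bound uses variants of the two policies of [1].

**Theorem 6.2:** There are absolute constants $c,C>0$ such that, for all $Q$, $\rho$ and $m\ge1$,
$$c\Psi\le\mathcal W_{\rm opt}\le C\Psi,\qquad\Psi=\frac{D+\rho}m+\Big(\frac Am\Big)^{1/2}+\Big(\frac{\rho A+\rho^2H}m\Big)^{1/3}.$$

*Proof:* *Lower bound.* For a periodic policy, let $P(t)$ be the fraction of pairs $(\tau,q)$ with $w\le t$. If $P(t)\le\frac12$ for all periodic policies, then Lemma 3.2 gives $\mathcal W_{\rm opt}\ge t/2$.

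A disc of radius $t$ meets $Q$ in area at most $\min\{\pi t^2,2tH'\}$. Together with (2) and Lemma 3.1(c), this gives
$$P(t)\le m\min\{\pi t^2/A,\ 4t/D,\ t\}.$$
This accounts for the first two terms of $\Psi$.

If $A\le m$, then (4) gives $P((A/m)^{1/3})\le\frac13$. If $A>m$, then $(A/m)^{1/3}\le(A/m)^{1/2}$. It remains to account for $t=(H/(2m))^{1/3}$. If $D\ge1$, then $H\le2A$. If $t^2>D$, then $t^2>H$ and so $t<1/(2m)$. In both cases $t$ is dominated by a term already treated.

Suppose then that $t^2\le D<1$. Let $Q'$ be the $D$-neighborhood of $Q$, which has diameter $3D$. If $q\in Q$ and $L(g(\tau),q)=s\le t$, then $\|\gamma(\tau+s)-q\|\le s^2$, so $\gamma(\tau+s)\in Q'$. By (4),
$$|\mathcal R_t(g(\tau))\cap Q|\le\int_0^ts^2\,\mathbf 1\{\gamma(\tau+s)\in Q'\}\,ds .$$
By Lemma 3.1(c), the time average of the right side is at most $t^3D/2$. Hence $P(t)\le mt^3/H=\frac12$.

*Upper bound.* Suppose first that $A\ge m$ or $D\ge m$, so that $\Psi\ge1$. At most $m$ squares of side $2\max\{\sqrt{DH'/m},D/m\}$ cover the $D\times H'$ bounding rectangle. Let one vehicle fly a unit circle through the center of each square. By (2) and Lemma 3.1(b), every wait is $O(\Psi)$.

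Otherwise, put $t=(H(D+1)/(24m))^{1/3}$. By (2), $t\le\frac12$ and $t=O(\Psi)$. Cover a $D\times H$ rectangle containing $Q$ by $\lceil H/t^2\rceil$ strips of width $t^2$, and extend their midlines by $t$ at both ends. Lemma 3.1(b) joins these lanes into a closed curve of length $\Lambda=O((H/t^2+1)(D+1))$. Space the vehicles equally on it.

For any target, within time $\Lambda/m$ some vehicle is exactly $t$ behind it on the nearest lane. By Lemma 3.1(a), the wait is at most $\Lambda/m+\arcsin t=O(t+(D+1)/m)=O(\Psi)$. ∎

## VII. CONCLUSIONS

For large teams, the optimal Dubins coverage cost is now determined within 19% on every convex region, and within 2% on regions sufficiently large relative to the turning radius. On such large regions, flying with independent phases costs between 16% and 19% more than the optimum. Coordinated motion therefore improves the leading constant, but not the exponent.

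Two questions remain open: whether $m^{1/3}\mathcal W_{\rm opt}$ converges, and where in $[c_-,c_+]$ the constant for large regions lies. Neither endpoint has been fully optimized.
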